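# A short martingale proof of the validity of box-calibrated bootstrap bands for the cumulative hazard

Claude

*Autonomous unpublished manuscript*

## Summary

Lin, Rempala, Kenah and Lin (2026) showed that the exchangeable bootstrap with box calibration gives asymptotically valid simultaneous confidence bands for a cumulative hazard. We give a shorter proof based on one symmetry: given the data and the unordered weights in a risk set, the subject who fails carries a uniform draw from those weights. The bootstrap error is therefore an exact martingale as long as some weight remains at risk. Its limit follows from the martingale central limit theorem that is already used for the Nelson–Aalen estimator itself. The same symmetry shows that the box and grid discrepancies differ by $O(n^{-1})$ in conditional mean. The proof uses no empirical-process central limit theorem and no linearization, and it needs weaker assumptions on the weights.

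*Some key words:* Box calibration; Exchangeable bootstrap; Martingale; Nelson–Aalen estimator; Sampling without replacement.

## 1. Introduction

A fixed-width confidence band for a cumulative hazard requires a quantile of the largest error of the Nelson–Aalen estimator. Lin et al. (2026) estimate this quantile by giving the subjects exchangeable random weights. They measure the resampled error by a *box discrepancy*, which looks at both sides of every jump. Their main result, Theorem 2 of that paper, says that the conditional law of this discrepancy is consistent and that the band has the nominal level in the limit. It rests on their Theorem 1, a conditional functional limit theorem for the reweighted estimator.

General exchangeable weights were studied by Mason & Newton (1992) through rank statistics and by Præstgaard & Wellner (1993) through empirical processes. James (1997) derived Edgeworth expansions for weighted Kaplan–Meier and Nelson–Aalen estimators. The proof of Lin et al., the only one we know for box calibration, takes the empirical-process route. It verifies Donsker and measurability properties and then invokes the Præstgaard–Wellner theorem, Hadamard differentiability of the hazard functional and the conditional delta method. The box is handled by a second conditional limit theorem, for an interpolated process. One could substitute an invariance principle for exchangeable sums (Billingsley, 1968, §24), but that would still import a limit theorem for the weights, and the ratio would still have to be linearized.

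Direct arguments are known for particular schemes. Akritas (1986) and Dobler (2016) use counting-process martingales for Efron's bootstrap, Lo (1993) uses independent beta jumps for the Bayesian bootstrap, and Dietrich et al. (2023) use martingales for the wild bootstrap. Each relies on an independence property that general exchangeable weights lack.

Two observations make such independence unnecessary. The first concerns the *resampled process*. If the weights are revealed in the order in which subjects leave the study, the conditional mean of each resampled jump is the original jump, provided that some weight remains at risk. The ratio can thus be analysed as it stands. The second concerns the *box*. Its excess over the usual grid discrepancy is bounded by one original jump plus one resampled jump, and the first observation bounds the mean of the latter.

The underlying idea is classical. Treating the failing subject as a random draw from the risk set is the basis of the logrank test (Mantel, 1966; Cox, 1972), and Li & Small (2021) give a martingale treatment with the event times held fixed. Martingale proofs of limit theorems for exchangeable arrays go back at least to Weber (1980). Our contribution is to observe that the exchangeably weighted Nelson–Aalen error has exactly this form, with the weights in the role of a covariate, and to deduce the theorems of Lin et al. from that fact.

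Section 2 fixes notation, Section 3 states the martingale identity and the bootstrap limit, and Section 4 treats the bands. Section 5 comments on the argument. Complete proofs follow in the Supplementary Material.

## 2. Random censorship model

The event time $T>0$ has an absolutely continuous cumulative hazard $H_0$. The censoring time $C>0$ is independent of $T$ and has an arbitrary law. The data $\mathcal D_n$ consist of $n$ independent copies $(Z_i,\delta_i)$ of $(T\wedge C,\mathbf 1\{T\le C\})$. Write
$$
N_i(t)=\delta_i\mathbf 1\{Z_i\le t\},\qquad Y_i(t)=\mathbf 1\{Z_i\ge t\},\qquad y(t)=\mathsf E Y_i(t).
$$
Throughout, $\mathcal T=[0,\tau]$, where $\inf_{\mathcal T}y=y(\tau)>0$, and $\|\cdot\|$ is the supremum norm on $\mathcal T$. The processes $N_i-\int_0^\cdot Y_i\,\mathrm dH_0$ are orthogonal martingales with predictable variations $\int_0^\cdot Y_i\,\mathrm dH_0$. In particular, $\mathrm d\mathsf EN_i=y\,\mathrm dH_0$.

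Almost surely the uncensored times are distinct and differ from $\tau$. List them as $E_1<E_2<\cdots$, and let $m$ be the number that lie in $\mathcal T$. Put $E_0=0$, and put $E_{m+1}=\infty$ if none exceeds $\tau$. Let $\pi(j)$ be the subject who fails at $E_j$, and let $R_j=\sum_iY_i(E_j)$ be the number then at risk. The Nelson–Aalen estimator $\widehat H_n(t)=\sum_{j\ge1:E_j\le t}1/R_j$ satisfies
$$
\sqrt n(\widehat H_n-H_0)\rightsquigarrow\mathbb Z=B\circ v,\qquad v(t)=\int_0^t\frac{\mathrm dH_0}{y},\tag{1}
$$
in $\ell^\infty(\mathcal T)$, where $B$ is standard Brownian motion (Andersen et al., 1993, §IV.1.2). The short classical proof is recalled at the end of §S2.2.

## 3. Exchangeable bootstrap as a martingale

We suppress the dependence of the weights on $n$. The symbols $\mathsf P_W$ and $\mathsf E_W$ refer to the weights with the data held fixed.

**Condition 1.** The weights $W_1,\ldots,W_n$ are nonnegative, exchangeable and independent of $\mathcal D_n$, and they sum to $n$. With $W_{\max}=\max_iW_i$,
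$$
n^{-1/2}W_{\max}\to0,\qquad n^{-1}\sum_{i=1}^n(W_i-1)^2\to1
$$
in probability.

*Remark 1.* Condition 1 of Lin et al. (2026) implies this condition. They require the first limit to hold in mean. They also assume that $\sup_n\int_0^\infty\mathsf P(|W_1-1|>t)^{1/2}\,\mathrm dt<\infty$, which is not needed here.

Define the risk-set moments
$$
S_k(t)=\frac1n\sum_{i=1}^nW_i^kY_i(t)\qquad(k=0,1,2),
$$
with $W_i^0=1$, so that $R_j=nS_0(E_j)$. The weighted Nelson–Aalen estimator is
$$
\widehat H_n^W(t)=\sum_{j\ge1:E_j\le t}J_j,\qquad J_j=\frac{W_{\pi(j)}}{nS_1(E_j)},
$$
where $J_j=0$ if $S_1(E_j)=0$ or $E_j=\infty$.

For fixed data, let $\mathcal F_t$ be generated by the order statistics of the weights and by the individual weights $W_i$ with $Z_i\le t$. Then $\mathcal F_{t-}$ is generated in the same way with $Z_i<t$. It records which weight values remain at risk, but not who carries them.

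**Lemma 1.** *Fix the data, and let the weights be nonnegative and exchangeable with sum $n$. Each $S_k(t)$ is $\mathcal F_{t-}$-measurable. At every uncensored time $E_j$, on the event $\{S_1(E_j)>0\}$,*
$$
\mathsf E_W(J_j\mid\mathcal F_{E_j-})=\frac1{R_j},\qquad
\mathsf{var}_W(J_j\mid\mathcal F_{E_j-})=\frac{V_n(E_j)}{n^2},\qquad
V_n=\frac{S_2}{S_0S_1^2}-\frac1{S_0^2}.\tag{2}
$$
*In particular, $\mathsf E_WJ_j\le1/R_j$.*

We set $V_n=0$ where $S_1=0$. The first identity in (2) supplies a martingale. The second reduces its limit theory to a law of large numbers for $S_0,S_1,S_2$.

**Theorem 1.** *Under Condition 1, $\sqrt n(\widehat H_n^W-\widehat H_n)$ converges weakly to $\mathbb Z$ in $\ell^\infty(\mathcal T)$, conditionally on the data, in outer probability.*

The mode of convergence is the one used by Lin et al. and is spelled out in §S1.

## 4. Grid and box calibration

### 4.1. Comparison of the discrepancies

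The error to be estimated is $\Delta_n=\|\widehat H_n-H_0\|$. Its grid approximation is $\widehat\Delta_{\rm grid}=\|\widehat H_n^W-\widehat H_n\|$. For any measurable choice of a boundary value $K\in[\widehat H_n^W(E_m),\widehat H_n^W(E_{m+1})]$, the box discrepancy of Lin et al. is
$$
\widehat\Delta_{\rm box}=\max_{1\le j\le m}\max\bigl\{\widehat H_n(E_j)-\widehat H_n^W(E_j),\ \widehat H_n^W(E_j)-\widehat H_n(E_{j-1})\bigr\}\vee\bigl\{K-\widehat H_n(E_m)\bigr\},\tag{3}
$$
where an empty maximum is zero. Let $L_n$ be the number of uncensored times after $\tau$.

**Proposition 1.** *For weights as in Lemma 1, $\widehat\Delta_{\rm box}\ge\widehat\Delta_{\rm grid}$ and*
$$
\mathsf E_W(\widehat\Delta_{\rm box}-\widehat\Delta_{\rm grid})\le\frac1{1\vee nS_0(\tau)}+\frac{\mathbf 1\{L_n\ge1\}}{1\vee L_n}=O(n^{-1})\quad\text{almost surely}.\tag{4}
$$

### 4.2. Validity of the bands

Let $\widehat\Delta$ be either discrepancy, and put
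$$
\hat q_n(1-\alpha)=\inf\{x:\mathsf P_W(\widehat\Delta\le x)\ge1-\alpha\}.
$$
The corresponding band is $\widehat H_n\pm\hat q_n(1-\alpha)$. The box case of the next result is Theorem 2 of Lin et al., and the grid case is their Proposition 1.

**Theorem 2.** *Suppose that Condition 1 holds and $H_0(\tau)>0$. For either discrepancy,*
$$
\sup_{x\in\mathbb R}\bigl|\mathsf P(\widehat\Delta\le x\mid\mathcal D_n)-\mathsf P(\Delta_n\le x)\bigr|\to0\quad\text{in probability},\tag{5}
$$
*and, for every $\alpha\in(0,1)$,*
$$
\mathsf P\{\Delta_n\le\hat q_n(1-\alpha)\}\to1-\alpha.\tag{6}
$$

*Remark 2.* The requirement $H_0(\tau)>0$ is tacit in Lin et al., whose proof uses continuity of the law of $\|\mathbb Z\|$. It cannot be omitted: if $H_0(\tau)=0$, then $\Delta_n=0$ almost surely and the coverage probability is one.

## 5. Discussion

Exchangeability is used once, to swap two weights in the proof of Lemma 1. That lemma gives the centring of the bootstrap process, its variance and the bound at the boundary $\tau$. The only central limit theorem we import is the one for martingales with small jumps. It makes no reference to resampling or exchangeability, and it already underlies (1).

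The argument also gives more than was previously stated. The integrability condition on the weights is removed, and the gap between the two discrepancies, shown by Lin et al. to be $o_{\mathsf P}(n^{-1/2})$, is $O_{\mathsf P}(n^{-1})$. We do not address the finite-sample gain in coverage seen in their simulations, which would call for a higher-order analysis.

## Supplementary material

### S1. Weak convergence framework

Let $BL_1$ be the set of real functions on $\ell^\infty(\mathcal T)$ that are bounded by one and have Lipschitz constant at most one. For a process $X$, put
$$
d(X)=\sup_{f\in BL_1}|\mathsf E^*f(X)-\mathsf Ef(\mathbb Z)|,
$$
where $\mathsf E^*$ is outer expectation. Then $X_n\rightsquigarrow\mathbb Z$ is equivalent to $d(X_n)\to0$ (van der Vaart & Wellner, 2023, §1.12). Define $d_W$ in the same way with $\mathsf E_W$ in place of $\mathsf E^*$. Conditional weak convergence means that, in outer probability,
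$$
d_W(X_n)\to0,\qquad \mathsf E_Wf(X_n)^*-\mathsf E_Wf(X_n)_*\to0\quad(f\in BL_1).\tag{S1}
$$
The stars denote the jointly measurable majorant and minorant.

We use the following case of the martingale central limit theorem (Rebolledo, 1980; Andersen et al., 1993, Theorem II.5.1). All martingales below are càdlàg, square-integrable and zero at time zero.

**Rebolledo's theorem.** *Let $M_n$ be martingales on $\mathcal T$, each on its own filtered probability space, whose jumps are bounded in absolute value by constants tending to zero. If $\langle M_n\rangle(t)\to v(t)$ in probability for every $t\in\mathcal T$, where $v$ is continuous and nonrandom, then $M_n\rightsquigarrow B\circ v$.*

The theorem is usually stated in Skorokhod space. It holds in $\ell^\infty(\mathcal T)$ because the inclusion of the first space in the second is continuous at every continuous path.

As the sequence $M_n$ is arbitrary, the theorem has a uniform form. This is a standard device; see, for example, Christgau (2025, Appendix 2.C).

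**(U)** *For each $\varepsilon>0$ there is $\eta>0$ with the following property. If $M$ is a martingale with jumps bounded by $\eta$, and if $X=M$ and $\|\langle M\rangle-v\|\le\eta$ outside an event of probability at most $\eta$, then $d(X)\le\varepsilon$.*

Otherwise there would be counterexamples $(X_n,M_n)$ with $\eta=1/n$, and Rebolledo's theorem would give $\varepsilon<d(X_n)\le d(M_n)+2/n\to0$.

We also use the elementary step in the Glivenko–Cantelli and Pólya theorems.

**(M)** *Let $G_n$ be random monotone functions, and $G$ a bounded monotone function, on a closed interval of $[-\infty,\infty]$. If the values and one-sided limits of $G_n$ converge in probability to those of $G$ at every point, then $\sup|G_n-G|\to0$ in probability. For continuous $G$, convergence of the values suffices.*

To see this, take a finite partition such that $G$ varies by at most $\varepsilon$ inside each open cell, and bound $G_n$ on each cell by its limits at the two ends. For continuous $G$, use the values at the ends.

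### S2. Proofs

#### S2.1. Proof of Lemma 1

The identity $nS_k(t)=\sum_iW_i^k-\sum_{i:Z_i<t}W_i^k$ shows that $S_k(t)$ is $\mathcal F_{t-}$-measurable.

Swapping the weights of two subjects at risk at $E_j$ preserves the law of the weights and fixes every generator of $\mathcal F_{E_j-}$. Hence $\mathsf E_W(W_i^k\mid\mathcal F_{E_j-})$ is the same for all $R_j$ such subjects, one of whom is $\pi(j)$. Averaging over them gives
$$
\mathsf E_W(W_{\pi(j)}^k\mid\mathcal F_{E_j-})=\frac{S_k(E_j)}{S_0(E_j)}\qquad(k=1,2).
$$
Dividing by $\{nS_1(E_j)\}^k$ gives the first two conditional moments of $J_j$, and hence (2). The last assertion follows because $J_j=0$ when $S_1(E_j)=0$. ∎

#### S2.2. Proof of Theorem 1

Limits in probability refer to the joint law of the data and the weights.

*Risk-set moments.* Put $a_k=n^{-1}\sum_iW_i^k$. Then $a_0=a_1=1$ and $a_2\to2$ in probability. Given the weights, $S_k(t)$ is a sum of independent terms, with mean $a_ky(t)$ and variance at most
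$$
n^{-2}\sum_iW_i^{2k}\le a_kW_{\max}^k/n,
$$
which tends to zero in probability for $k=0,1,2$. The same holds for $S_k(t+)$, with $y(t+)$ in place of $y(t)$, and both $S_k$ and $y$ are left-continuous. Chebyshev's inequality and (M) give
$$
\|S_0-y\|+\|S_1-y\|+\|S_2-2y\|\to0\quad\text{in probability}.\tag{S2}
$$
Since $y\ge y(\tau)>0$ on $\mathcal T$, it follows that $\|V_n-y^{-2}\|\to0$ in probability.

*The martingale.* By (S2) and Condition 1, we can choose constants $\varepsilon_n\downarrow0$ so slowly that
$$
I_n(t)=\mathbf 1\{W_{\max}\le\varepsilon_n\sqrt n\,S_1(t)\}
$$
satisfies $\mathsf P\{I_n(\tau)=1\}\to1$. This indicator is nonincreasing in $t$ and $\mathcal F_{t-}$-measurable. It vanishes where $S_1=0$, because $W_{\max}\ge1$. By Lemma 1, for fixed data,
$$
M_n(t)=\sqrt n\sum_{j\ge1:E_j\le t}I_n(E_j)\Bigl(J_j-\frac1{R_j}\Bigr)
$$
is an $(\mathcal F_t)$-martingale. It equals $X_n=\sqrt n(\widehat H_n^W-\widehat H_n)$ on all of $\mathcal T$ when $I_n(\tau)=1$. Its jumps are bounded by $\varepsilon_n$, since $J_j$ and $1/R_j$ both lie between $0$ and $W_{\max}/\{nS_1(E_j)\}$.

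By (2),
$$
\langle M_n\rangle(t)=\frac1n\sum_{j\ge1:E_j\le t}I_n(E_j)V_n(E_j)=\frac1n\sum_{i=1}^n\int_0^t\frac{\mathrm dN_i}{y^2}+o_{\mathsf P}(1).
$$
The second equality holds because there are at most $n$ terms and $\|I_nV_n-y^{-2}\|\to0$ in probability. The integrals on the right are bounded, independent and identically distributed, with mean $\int_0^ty^{-2}y\,\mathrm dH_0=v(t)$. The law of large numbers and (M) yield $\|\langle M_n\rangle-v\|\to0$ in probability.

*The limit.* Given $\varepsilon>0$, take $\eta$ from (U) and let
$$
A_n=\{I_n(\tau)=0\}\cup\{\|\langle M_n\rangle-v\|>\eta\}.
$$
Once $\varepsilon_n\le\eta$, statement (U) applies under $\mathsf P_W$ to every data set for which $\mathsf P_W(A_n)\le\eta$. Markov's inequality therefore gives
$$
\mathsf P^*\{d_W(X_n)>\varepsilon\}\le\mathsf P\{\mathsf P_W(A_n)>\eta\}\le\mathsf P(A_n)/\eta\to0.
$$
This is the first part of (S1).

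For the second part, adjoin the data to $\mathcal F_0$. Then $M_n$ is a martingale under the joint law, with the same predictable variation, so (U) also gives $d(X_n)\to0$. Applying this to $f$ and $-f$ shows that the nonnegative difference in (S1) has expectation at most $2d(X_n)\to0$. ∎

The classical limit (1) follows in the same way. With $c=y(\tau)/2$, the martingale
$$
\frac1{\sqrt n}\sum_{i=1}^n\int_0^t\frac{\mathbf 1\{S_0\ge c\}}{S_0}\,(\mathrm dN_i-Y_i\,\mathrm dH_0)
$$
equals $\sqrt n(\widehat H_n-H_0)$ on $\mathcal T$ when $S_0(\tau)\ge c$. Its jumps are at most $1/(c\sqrt n)$, and its predictable variation is $\int_0^t\mathbf 1\{S_0\ge c\}S_0^{-1}\,\mathrm dH_0$. Now apply (S2) and (U).

#### S2.3. Proof of Proposition 1

Put $D_j=\widehat H_n^W(E_j)-\widehat H_n(E_j)$, so that $\widehat\Delta_{\rm grid}=\max_{0\le j\le m}|D_j|$. The terms of (3) are $-D_j$ and $D_j+1/R_j$ for $1\le j\le m$, together with a number in $[D_m,D_m+J_{m+1}]$. Since $R_j\ge1\vee nS_0(\tau)$ for $j\le m$,
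$$
0\le\widehat\Delta_{\rm box}-\widehat\Delta_{\rm grid}\le\frac1{1\vee nS_0(\tau)}+J_{m+1}.
$$
If $L_n=0$, then $J_{m+1}=0$. Otherwise, as Lin et al. also observe, all $L_n$ subjects seen to fail after $\tau$ are at risk at $E_{m+1}$. Lemma 1 then gives $\mathsf E_WJ_{m+1}\le1/R_{m+1}\le1/L_n$. This proves the inequality in (4).

Almost surely, $S_0(\tau)\to y(\tau)>0$ and $L_n/n\to p=\mathsf P(\tau<T\le C)$. If $p>0$, both terms of the bound are $O(n^{-1})$. If $p=0$, the second term is almost surely zero. ∎

#### S2.4. Proof of Theorem 2

Let $F$, $F_n$ and $\widehat F_n$ be the distribution functions of $\|\mathbb Z\|$, of $\sqrt n\Delta_n$, and of $\sqrt n\widehat\Delta$ given the data. The variable $\|\mathbb Z\|$ is the larger of the maxima of $B$ and $-B$ on $[0,v(\tau)]$, where $v(\tau)>0$. Each maximum has a half-normal law by the reflection principle, so $F$ is continuous.

Let $g:\mathbb R\to[-1,1]$ have Lipschitz constant at most one. Theorem 1 and Proposition 1 give
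$$
\bigl|\mathsf E_Wg(\sqrt n\widehat\Delta)-\mathsf Eg(\|\mathbb Z\|)\bigr|\le d_W(X_n)+\sqrt n\,\mathsf E_W(\widehat\Delta_{\rm box}-\widehat\Delta_{\rm grid})\to0
$$
in outer probability. Bracketing the indicator of $(-\infty,x]$ between bounded Lipschitz functions shows that $\widehat F_n(x)\to F(x)$ in probability for every $x$. Also $F_n(x)\to F(x)$ by (1). Both limits are uniform by (M), which proves (5).

For (6), fix $0<\varepsilon<\min(\alpha,1-\alpha)$, and choose $a$ and $b$ with $F(a)=1-\alpha-\varepsilon$ and $F(b)=1-\alpha+\varepsilon$. With probability tending to one, $\widehat F_n(a)<1-\alpha<\widehat F_n(b)$, and then $a\le\sqrt n\,\hat q_n(1-\alpha)\le b$. Thus
$$
F_n(a)-o(1)\le\mathsf P\{\Delta_n\le\hat q_n(1-\alpha)\}\le F_n(b)+o(1).
$$
The two bounds tend to $1-\alpha-\varepsilon$ and $1-\alpha+\varepsilon$. Letting $\varepsilon\downarrow0$ proves (6). ∎
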